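# Equilibrium Selection by Escapes in Linear Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who estimates the effects of his own actions, and whose actions are not disturbed by shocks, faces a continuum of self-confirming equilibria. I show that escapes select among them. With constant gain least squares and Gaussian shocks, as the gain $\varepsilon$ goes to zero the agent acts nearly optimally at most dates of any horizon that is long relative to $\varepsilon^{-1}\log(1/\varepsilon)$. I prove this in two settings. The first is a correctly specified state space model with any number of states and actions. It covers linear-quadratic control under rank and stability conditions, a random initial condition, and a randomizing safeguard for estimates that leave a compact set. In the second, the agent fits a static regression to an economy with distributed lags, and his single action is a bi-Lipschitz increasing function of the estimated slope. With no safeguard or randomization, and from a generic initial condition, he learns the long-run effect of his action. In a Barro-Gordon economy with adaptive expectations, this selects Ramsey inflation.

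## 1. INTRODUCTION

This paper shows that escape dynamics can determine which equilibrium a learning agent ends up in. In a self-confirming equilibrium (SCE), the agent correctly forecasts the consequences of what he does, but may be wrong about the consequences of doing something else. Sargent (1999) found that an agent who discounts old data occasionally escapes from such an equilibrium. Cho, Williams, and Sargent (2002) and Williams (2019) characterized these events using large deviation theory. In their examples the SCE is unique. Escapes become exponentially rare as the discount rate, or *gain*, goes to zero, and what the agent learns during an escape is later lost.

In their decision problems, uniqueness comes from a shock that disturbs the action and so identifies its effect. Without that shock the regressors are collinear and there is a continuum of SCE. This is the situation in the state space structure of Williams (2019, Section 2.2), where the action is an exact linear function of the state. His large deviation theorem requires an asymptotically stable rest point and an invertible moment matrix, and so does not cover it. Here I study this case.

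My first result concerns correctly specified dynamic models. Suppose that the decision rule responds to beliefs about untried actions, as optimal linear-quadratic rules do under a rank condition. Suppose also that a safeguard keeps the state stable when estimates leave a compact set. Then, for small gain and a random initial condition, beliefs are near the truth at most dates. Among the continuum of SCE, only the rational expectations equilibrium survives.

My second result allows misspecification. The agent has one action and regresses an outcome on it, ignoring its lagged effects. His action is a bi-Lipschitz increasing function of the slope, and he never randomizes. From a generic initial condition, his slope estimate is near the *long-run* multiplier at most dates. Williams observed that escapes let agents overcome a misspecified model for a while. In this setting they overcome it almost all the time.

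The mechanism has two parts. While the agent repeats one rule, his information about other rules decays, until small shocks move his estimates enough to make him try something else. A wrong belief then cannot be relied on to survive the evidence. I establish the first part through a bound on how fast the learning rule can expand volumes, and the second through a likelihood ratio argument.

Without discounting, learning can fail. Lai and Robbins (1982) and den Boer and Zwart (2014) show that least squares decision rules can settle at wrong beliefs. In a static model with one action, Kaji, Kandori, and Yamamoto (2026) show that a Bayesian with a smooth rule fails to learn with probability one, for almost every regular parameter. The closest positive result that I know is due to Keskin and Zeevi (2018), who restore accuracy by adaptively limiting memory in a correctly specified static model with one parameter. I use ordinary exponential discounting, and treat endogenous states, many parameters, and omitted dynamics. Section 5.3 has more discussion.

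Section 2 sets out the models and Section 3 states the results. Section 4 explains how escapes produce them, and Section 5 gives examples. The remaining proofs are in the appendix.

## 2. THE MODEL

### 2.1. The Basic Setup

At date $n$ the agent takes an action $a_n\in\mathbb R^m$ and then observes an outcome $z_{n+1}\in\mathbb R^q$. He forecasts it by $\gamma_n'x_n$, where the regressors $x_n\in\mathbb R^d$ include $a_n$ and the belief $\gamma_n$ is a $d\times q$ matrix. The outcome shocks $W_n$ are i.i.d. $N(0,I)$. I write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm.

### 2.2. Two Structures

**The state space model.** The state $y_n\in\mathbb R^p$ consists of a vector $s_n$, a constant, or both. The regressors are $x_n=(y_n',a_n')'$, and
$$z_{n+1}=\theta'x_n+W_{n+1},\qquad y_{n+1}=Ax_n+Bz_{n+1}+U_{n+1}.\tag{1}$$
The agent knows $A$ and $B$ but not $\theta$. The $U_n$ are i.i.d. centered Gaussian vectors, possibly degenerate, and independent of $\{W_n\}$. The innovation to $s_n$ has a nonsingular covariance matrix. The row of (1) for the constant just reproduces it.

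On a set $\mathcal G$ of beliefs the agent uses a rule $h(\gamma)$. Outside it he uses a safeguard:
$$a_n=h(\gamma_n)y_n\ \text{ if }\gamma_n\in\mathcal G,\qquad a_n=h_0y_n+\zeta_n\ \text{ otherwise.}\tag{2}$$
The $\zeta_n$ are independent $N(0,\sigma_\zeta^2I)$ draws, where $\sigma_\zeta>0$ is fixed but may be arbitrarily small. The safeguard takes the place of the usual projection facility. Define
$$X(\gamma)=\begin{bmatrix}I\\ h(\gamma)\end{bmatrix},\qquad F(\gamma)=(A+B\gamma')X(\gamma),$$
so that $F(\gamma)$ is the perceived closed-loop matrix.

**ASSUMPTION 2.1.**

1. *$\mathcal G$ is compact and semialgebraic, with $\theta$ in its interior. The rule $h$ is semialgebraic and $C^1$ near $\mathcal G$.*
2. *The true closed-loop matrices for $s_n$ under $h_0$ and under all $h(\gamma)$, $\gamma\in\mathcal G$, are contractions in a common norm.*
3. *$F(\gamma)$ is invertible on $\mathcal G$, as is the true closed-loop matrix under $h_0$.*

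Semialgebraic means describable by finitely many polynomial equations and inequalities. The next assumption says that beliefs about untried actions matter for decisions. For a $d\times q$ matrix $\Delta$, let $\Delta_a$ be its rows for the actions.

**ASSUMPTION 2.2.** *The rule is responsive on $\mathcal G$:*

1. *If $\Delta'X(\gamma)=0$, then $Dh(\gamma)[\Delta]=H(\gamma)\Delta_aL(\gamma)$. Here $H$ and $L$ are continuous, $H$ is positive definite, and the $q\times p$ matrix $L$ has rank $q$.*
2. *If $(\gamma-\tilde\gamma)'X(\gamma)=(\gamma-\tilde\gamma)'X(\tilde\gamma)=0$, then $\gamma=\tilde\gamma$.*

Part 1 extends the transversality condition of Kaji, Kandori, and Yamamoto (2026) to many actions and states. Optimization delivers both parts.

**PROPOSITION 2.1.** *Let $h(\gamma)$ minimize the perceived expected value of $\sum_n\rho^nx_n'\Omega x_n$, with $\Omega$ positive definite and $0<\rho<1$. Suppose that $B$ has rank $q$, and that for every $\gamma\in\mathcal G$ the discounted perceived system is stabilizable and $F(\gamma)$ is invertible. Then $h$ is semialgebraic and smooth near $\mathcal G$, and it is responsive.*

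*Proof.* See Appendix A.5. ∎

**The omitted dynamics model.** Now $m=q=1$ and $x_n=(1,a_n)'$, while the truth is
$$z_{n+1}=\theta_0+\sum_{i\ge0}\phi_ia_{n-i}+W_{n+1},\qquad |\phi_i|\le C\psi^i,\quad 0<\psi<1.\tag{3}$$
Actions before date 0 form a fixed bounded sequence. Let $\theta_1=\sum_i\phi_i$ be the long-run multiplier, and put $\theta=(\theta_0,\theta_1)'$. With $\beta_n$ the estimated slope, the agent always sets $a_n=h(\beta_n)$.

**ASSUMPTION 2.3.** *The difference quotients of $h:\mathbb R\to\mathbb R$ lie between two positive constants.*

This holds if the agent maximizes expected $z$ less a cost whose second derivative lies between two positive constants. In that case $h(\theta_1)$ maximizes his true steady state payoff.

### 2.3. Self-Confirming Equilibrium

A belief is an SCE if, when it is held fixed, forecast errors are orthogonal to the regressors in the stationary distribution. In the state space model this means $(\gamma-\theta)'X(\gamma)=0$. By the implicit function theorem, the solutions near $\theta$ form a manifold of dimension $mq$. By Assumption 2.2, none of them except $\theta$ prescribes the rule $h(\theta)$. In the omitted dynamics model every slope is self-confirming, because the intercept can be chosen to fit the single action taken.

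### 2.4. Adaptation

With forecast error $e_{n+1}=z_{n+1}-\gamma_n'x_n$ and gain $\varepsilon$, beliefs follow
$$R_{n+1}=R_n+\varepsilon(x_nx_n'-R_n),\qquad \gamma_{n+1}=\gamma_n+\varepsilon R_{n+1}^{-1}x_ne_{n+1}'.\tag{4}$$
This is exact discounted least squares. Williams (2019) uses $R_n^{-1}$ in the second equation, and my proofs rely on the timing in (4). The initial condition does not depend on $\varepsilon$, and $R_0$ is positive definite.

## 3. CONVERGENCE OF BELIEFS

### 3.1. Overview

The usual mean dynamics are $\dot\gamma=R^{-1}\bar g(\gamma)$, where $\bar g$ is the expected product of regressors and forecast errors. Every SCE is a rest point, and at each of them $R$ tends to a singular matrix. I therefore work with (4) directly. Since escapes may keep recurring, I measure the fraction of dates at which beliefs are accurate.

### 3.2. Formal Results

Throughout, the horizon $N=N_\varepsilon$ is any sequence with
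$$\frac{\varepsilon N}{\log(1/\varepsilon)}\to\infty\qquad\text{as }\varepsilon\to0.\tag{5}$$

**THEOREM 3.1.** *In the state space model, let Assumptions 2.1 and 2.2 hold, and let $(\gamma_0,R_0,s_0)$ have a bounded density with compact support on which $R_0$ is positive definite. Then for every $\eta>0$,*
$$\frac1N\sum_{n<N}\mathbb P(|\gamma_n-\theta|>\eta)\to0.$$
*Moreover $N^{-1}\sum_{n<N}E|x_n-x_n^*|^2\to0$, where $x_n^*$ is the path generated by the same initial state and shocks under the full information rule $h(\theta)$.*

In particular, the safeguard is used at a vanishing fraction of dates, and the average of any quadratic payoff approaches its full information value.

**THEOREM 3.2.** *In the omitted dynamics model, let Assumption 2.3 hold. Fix $(\gamma_0,R_0)$ with $h(\beta_0)\ne R_{0,12}/R_{0,11}$. Then for every $\eta>0$,*
$$\frac1N\sum_{n<N}\mathbb P\big(|\beta_n-\theta_1|+|a_n-h(\theta_1)|>\eta\big)\to0.$$

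The ratio $R_{0,12}/R_{0,11}$ is the initial average action. If the first action equals it exactly, the action never changes, so this restriction cannot be dropped. Since (5) puts no upper bound on $N$, both theorems also hold when one first takes $\limsup_{N\to\infty}$ and then lets $\varepsilon\to0$.

## 4. ESCAPE DYNAMICS

Let $\nu$ be a date drawn uniformly from $\{0,\dots,N-1\}$, independently of everything else. The symbols $O_P$ and $o_P$ refer to $\varepsilon\to0$ and include this randomization. Put
$$\lambda=1-\varepsilon,\qquad S_n=R_n/\varepsilon,\qquad \delta_n=\gamma_n-\theta,\qquad Q_n=\operatorname{tr}\delta_n'S_n\delta_n.$$
Thus $S_n$ is the agent's information and $Q_n$ is his standardized error. In the omitted dynamics model, $V_n=1/(S_n^{-1})_{22}$ is his information about the slope. The hypotheses of the two theorems are maintained from now on.

### 4.1. Information Cannot Collapse

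Information about untried actions decays geometrically while the agent sits at an SCE. When little is left, the updating map strongly expands small differences in beliefs. A map with boundedly many preimages cannot expand volumes too quickly on average while its orbits stay in a region of moderate size. This limits the time spent with little information.

**PROPOSITION 4.1.** *In both models $Q_\nu=O_P(1)$. In the state space model $\|S_\nu^{-1}\|=O_P(1)$, and in the omitted dynamics model $1/V_\nu=O_P(1)$.*

*Proof.* See Appendices A.2 and A.4. ∎

### 4.2. A Wrong Belief Cannot Withstand New Evidence

Suppose that the agent experiments and his estimate then returns to the same wrong belief. The new data must have favored that belief over the truth. Under the true distribution, this cannot happen with probability near one unless the data were uninformative.

**LEMMA 4.1.** *Let $r_j$ be adapted and let $w_j\in(0,1]$ be known at the start. If $\xi=\sum_{j<T}w_j(r_j'W_{j+1}-|r_j|^2)\to0$ in probability, then $\sum_{j<T}w_j|r_j|^2\to0$ in probability.*

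*Proof.* The likelihood ratio $\exp(\sum w_jr_j'W_{j+1}-\frac12\sum w_j^2|r_j|^2)$ has mean one and is at least $\exp(\xi+\frac12\sum w_j|r_j|^2)$. If the conclusion failed, its mean would exceed one along a subsequence. ∎

I show that in the directions where the agent has little information, his estimate usually does return. By the lemma, he then receives almost no information about his error, and the information he had keeps decaying.

**PROPOSITION 4.2.** *Fix $t\geq 1$ and let $T=\lfloor t/\varepsilon\rfloor$. In the two models respectively,*
$$|\delta_\nu|^2\le\lambda^TQ_\nu\|S_{\nu+T}^{-1}\|+o_P(1),\qquad (\beta_\nu-\theta_1)^2\le\lambda^TQ_\nu/V_{\nu+T}+o_P(1).$$

*Proof.* See Appendices A.3 and A.4. ∎

### 4.3. Proof of the Theorems

By (5), the laws of $\nu$ and $\nu+T$ differ by $o(1)$ in total variation. So Proposition 4.1 bounds $Q_\nu\|S_{\nu+T}^{-1}\|$ and $Q_\nu/V_{\nu+T}$ in probability, with asymptotic bounds that do not depend on $t$. Since $\lambda^T\to e^{-t}$, letting $t\to\infty$ in Proposition 4.2 gives $\delta_\nu\to0$ and $\beta_\nu\to\theta_1$ respectively. This proves Theorem 3.2 and the first claim of Theorem 3.1.

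In the state space model all moments of $x_n$ are uniformly bounded, by Assumption 2.1. Hence $E|a_\nu-h(\theta)y_\nu|^2\to0$. The difference $x_n-x_n^*$ is a stable linear filter of these action errors, which gives the second claim. ∎

## 5. EXAMPLES

### 5.1. A Monopoly Model

Take the monopolist of Williams (2019) and remove the cost shock. Demand is $\theta_0+\theta_1a$ plus noise, with $\theta_0>0>\theta_1$. With estimated intercept $\alpha$ and slope $\beta$, the firm charges $a=-\alpha/(2\beta)$. Let $\mathcal G$ be any compact rectangle in $\{\alpha>0>\beta\}$ with $\theta$ in its interior. A whole interval of prices is self-confirming.

The state is a constant, so Assumption 2.1 is immediate. Moving the belief in the direction $(-a,1)$ changes the price at the rate $\alpha/(4\beta^2)>0$, which gives part 1 of Assumption 2.2. Two distinct demand lines that agree at both of their optimal prices must share that price and its quantity. The first order condition then makes their slopes equal, which gives part 2. By Theorem 3.1, the firm charges nearly the true monopoly price at most dates.

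### 5.2. An Inflation Model

Following Barro and Gordon (1983), let a government choose inflation $a_n$ to maximize expected output less $a_n^2/2$. The public has adaptive expectations:
$$z_{n+1}=\theta_0+\vartheta(a_n-a_n^e)+W_{n+1},\qquad a_n^e=(1-\psi)\sum_{i\ge1}\psi^{i-1}a_{n-i}.$$
The government ignores expectations, regresses output on inflation, and sets $a_n=\beta_n$. Here $\phi_0=\vartheta$ and $\theta_1=0$.

If inflation were disturbed by i.i.d. shocks, the regression at a fixed policy would recover $\phi_0$. The unique SCE would then have the Nash inflation rate $\vartheta$. Without those shocks, Theorem 3.2 says that inflation is near the Ramsey rate of zero at most dates, although the government never models expectations.

### 5.3. Interpretation and Relation to the Literature

The inflation example shows that the source of variation matters. Independent shocks to the action reveal its impact effect. The variation that comes from learning is persistent, and it reveals the long-run effect. Sims (1988) saw long stays near the Ramsey outcome in simulations with drifting coefficients, and Sargent and Williams (2005) traced that behavior to the government's prior. Theorem 3.2 gives a different route to the outcome, using ordinary discounted least squares.

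In adaptive control, the continuum of SCE is known as the closed-loop identification problem. Polderman (1986) showed the need to identify the true parameter in linear-quadratic control, and the last argument in Appendix A.5 is in the spirit of his. Standard remedies bias the estimates toward low costs (Campi and Kumar, 1998) or add probing noise (Simchowitz and Foster, 2020). These deliver optimality, and in the latter case rates, by changing the agent's behavior at the SCE. The safeguard in (2) is inactive at every SCE in $\mathcal G$.

Anderson (1985) described the bursts that adaptive systems suffer when they lack excitation. My results show that such episodes can produce asymptotically optimal behavior. The volume argument adapts an idea from dynamical systems, where average expansion is bounded by the amount of folding (Ruelle, 1996).

## 6. CONCLUSION

In the two linear settings studied here, discounting past data selects the optimum from a continuum of self-confirming equilibria. The horizon required is only slightly longer than $\varepsilon^{-1}\log(1/\varepsilon)$, whereas escapes from an isolated stable SCE take exponentially long.

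The results concern time averages and give no rate of convergence. Theorem 3.1 needs a stabilizing safeguard, and it excludes states that are pure lags. Theorem 3.2 needs no safeguard, but is limited to one action. I have not proved a result that combines many actions with omitted dynamics.

## APPENDIX A

### A.1. PRELIMINARIES

Constants $c,C>0$ do not depend on $\varepsilon$ or $N$, and $\varepsilon$ is small. Let $\mathcal F_n$ be the history through $a_n$. Define
$$\kappa_n=S_{n+1}^{-1}x_n,\qquad k_n=x_n'\kappa_n,\qquad \chi_n=-\log(1-k_n),\qquad \Lambda_N=\sum_{n<N}\chi_n.$$
Then $S_{n+1}=\lambda S_n+x_nx_n'$ and $\gamma_{n+1}-\gamma_n=\kappa_ne_{n+1}'$, and
$$\det S_{n+1}=\lambda^de^{\chi_n}\det S_n,\qquad x_n'S_n^{-1}x_n=\frac{\lambda k_n}{1-k_n}.\tag{A.1}$$
Define $\delta_n^\circ$ by $\delta_0^\circ=\delta_0$ and $S_{n+1}\delta_{n+1}^\circ=\lambda S_n\delta_n^\circ+x_nW_{n+1}'$. Let $Q_n^\circ=\operatorname{tr}\delta_n^{\circ\prime}S_n\delta_n^\circ$ and $\mu_n=\delta_n^{\circ\prime}x_n$. In the state space model $\delta^\circ=\delta$. Expanding the square gives the discounted form of an identity used by Lai and Wei (1982):
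$$\begin{aligned}Q_{n+1}^\circ&=\lambda Q_n^\circ+|W_{n+1}|^2-(1-k_n)|W_{n+1}-\mu_n|^2,\\ E[Q_{n+1}^\circ\mid\mathcal F_n]&=\lambda Q_n^\circ+qk_n-(1-k_n)|\mu_n|^2.\end{aligned}\tag{A.2}$$

I use Lenglart's (1977) inequality in two forms. If $Y_j\ge0$ and $E[Y_{j+1}\mid\mathcal F_j]\le Y_j+c_j$ with $c_j\geq0$ adapted, then $Y_0+\sum c_j=O_P(1)$ implies $\max Y_j=O_P(1)$. A martingale started at zero whose conditional variances sum to $O_P(1)$ is $O_P(1)$.

A *window* consists of the dates $\nu,\dots,\nu+T$, which I relabel $0,\dots,T$. Bounds on a window may depend on $t$. As in Section 4.3, statements about date $\nu$ also hold at $\nu\pm1$ and $\nu+T$.

**LEMMA A.1.** *Suppose that $E\Lambda_{2N}\le C\varepsilon N$. Then $k_\nu=O_P(\varepsilon)$ and $\max_{j\le\nu}\lambda^{(\nu-j)/4}Q_j^\circ=O_P(1)$. On a window, $\sum\chi_j$, $\max Q_j^\circ$ and $\sum|\mu_j|^2$ are $O_P(1)$, and $cS_0\le S_j\le O_P(1)S_0$ for $j\le T+1$.*

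*Proof.* The claims about $k_\nu$ and $\sum\chi_j$ follow from Markov's inequality. By (A.2), the conditional increments of $\lambda^{-j/4}Q_j^\circ$ are at most $q\lambda^{-(j+1)/4}k_j$. Given $\nu=n$, the maximum in question therefore exceeds $M$ with probability at most
$$\frac CM\Big(\lambda^{n/4}/\varepsilon+\sum_{j<n}\lambda^{(n-j)/4}Ek_j\Big).$$
By (5), the first term is below one for all but a vanishing fraction of $n<N$. The second has a bounded average.

On a window, apply Lenglart's inequality to $Q_j^\circ+\sum_{i<j}(1-k_i)|\mu_i|^2$. Finally, $\lambda^{-j}S_j\ge S_0$, and the ratio of their determinants is $\exp\sum_{i<j}\chi_i$. ∎

**LEMMA A.2.** *Let $Y_j,Z_j\ge0$ be adapted, with $\mathbb P(Z_{j+1}<sY_j\mid\mathcal F_j)\le C\sqrt s$ for all $s>0$. For deterministic $b>0$, if $\sum Z_{j+1}=O_P(b)$ then $\sum Y_j=O_P(b)$.*

*Proof.* The hypothesis gives
$$E[e^{-Z_{j+1}/b}\mid\mathcal F_j]\le\int_0^1e^{-u^2Y_j/(C^2b)}du\le(1+cY_j/b)^{-1/2}.$$
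So $e^{-\sum Z_{j+1}/b}\prod(1+cY_j/b)^{1/2}$ has mean at most one. The product is at least $(1+c\sum Y_j/b)^{1/2}$. ∎

### A.2. PROPOSITION 4.1 IN THE STATE SPACE MODEL

All moments of $x_n$ are bounded, so (A.1) gives $E\Lambda_{2N}\le C\varepsilon N$. Lemma A.1 applies, and $Q_\nu=O_P(1)$.

For every $\mathcal F_n$-measurable matrix $M$ with $p$ columns,
$$\mathbb P\Big(|My_{n+1}|<\frac{s|M|}{1+|x_n|}\ \Big|\ \mathcal F_n\Big)\le Cs.\tag{A.3}$$
To see this, apply the largest row of $M$ to $y_{n+1}$. The result is Gaussian, with mean $\bar\mu$ and standard deviation $\bar\sigma$ satisfying $|M|\le C(1+|x_n|)(|\bar\mu|+\bar\sigma)$. Any Gaussian variable is smaller in absolute value than $s(|\bar\mu|+\bar\sigma)$ with probability at most $Cs$.

**Step 1: The safeguard is rarely used.** Let $R_{yy}$ be the state block of $R_\nu$. Replacing each $y_jy_j'$ in it by its expectation given $\mathcal F_{j-1}$ changes it by $O_P(\sqrt\varepsilon)$. By Jensen's inequality, $R_{yy}$ is thus at least $\bar y\bar y'$ plus the innovation covariance, up to $o_P(1)$. Here $\bar y=O_P(1)$, and its constant coordinate, if there is one, equals 1. Hence $\|R_{yy}^{-1}\|=O_P(1)$. As $\|R_\nu\|=O_P(1)$, the triangle inequality gives, for all $u$ with action block $v$,
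$$|u|\le O_P(1)\big(|v|+(u'R_\nu u)^{1/2}\big).\tag{A.4}$$

On $\{\gamma_\nu\notin\mathcal G\}$ we have $|\delta_\nu|\ge c$. Let $u$ be the largest column of $\delta_\nu$, scaled to unit length. Then $u'S_\nu u=O_P(1)$, so $1/|v|=O_P(1)$ by (A.4), and $(u'x_\nu)^2=O_P(\varepsilon)$ by (A.1). But given the history before $\zeta_\nu$, the variable $u'x_\nu$ is Gaussian with standard deviation $\sigma_\zeta|v|$. Therefore $\mathbb P(\gamma_\nu\notin\mathcal G)\to0$.

If $\gamma_n\in\mathcal G$ and $|\kappa_n|\ge\eta$, then $\gamma_{n+1}\notin\mathcal G$ with conditional probability at least $\mathbb P(|W_1|>\operatorname{diam}\mathcal G/\eta)>0$. It follows that $\kappa_\nu\to0$, and so $\gamma_{\nu+1}-\gamma_\nu\to0$.

**Step 2: A bound on volume expansion.** Let $\omega_n=(\gamma_n,S_n,s_n)$. Put $\iota_{n+1}=e_{n+1}$ if $\gamma_n\in\mathcal G$, and $\iota_{n+1}=W_{n+1}$ otherwise. Then $\omega_{n+1}=\Phi(\omega_n)$, where $\Phi$ depends on the inputs $(\iota_{n+1},U_{n+1},\zeta_n)$. Let $J_n$ be its Jacobian determinant at $\omega_n$ with the inputs held fixed, computed on whichever of the two pieces contains $\omega_n$.

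The maps $\Phi$ form a semialgebraic family indexed by the inputs and $\lambda$. The fibers in such a family have a uniformly bounded number of connected components (Bochnak, Coste, and Roy, 1998, Section 9.3). So each point has at most $D$ preimages with nonzero Jacobian, for a fixed $D$. By the area formula, $\int f(\Phi(\omega))|J|\,d\omega\le D\int f$ for every $f\ge0$.

Let $\Psi$ be the probability density proportional to $(1+|\omega|)^{-\dim\omega-1}$, and let $\varphi$ be the standard normal density. The density of $\omega_0$ is bounded, and the conditional density of each $\iota_{n+1}$ is at most one. Iterating the area inequality for each fixed input sequence gives
$$E\Big[\Psi(\omega_N)\prod_{n<N}|J_n|\,\varphi(\iota_{n+1})\Big]\le CD^N.$$
We have $E|\iota_n|^2\le C$. Also $E\log(1+|\omega_N|)\le CN$, since $|\delta_N|^2\le C\lambda^{-N}Q_N$. Jensen's inequality now yields
$$\sum_{n<N}E\log|J_n|\le CN.\tag{A.5}$$

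**Step 3: The Jacobian.** Off $\mathcal G$ the map is triangular and $|J_n|\ge c(1-k_n)^q$.

On $\mathcal G$, first replace $S$ by $S^+=\lambda S+xx'$. This has Jacobian $\lambda^{d(d+1)/2}$. Then, holding $S^+$ fixed, apply
$$\gamma^+=\gamma+(S^+)^{-1}X(\gamma)ye',\qquad y^+=F(\gamma)y+Be+U.$$
Taking the Schur complement of the state block gives $|J_n|\ge c|\pi_n(e_{n+1})|$, where
$$\pi_n(e)=\det(I_d+S_{n+1}^{-1}G_e),\qquad G_eu=DX[ue']\,y_n-XF^{-1}DF[ue']\,y_n.$$
The polynomial $\pi_n$ has degree at most $d$, constant term 1, and linear term $\operatorname{tr}(S_{n+1}^{-1}G_e)$.

Carbery and Wright (2001) show that $\mathbb P(|\pi(W_1)|\le s(E\pi(W_1)^2)^{1/2})\le Cs^{1/d}$ for nonzero polynomials of degree at most $d$. Hence $E\log|\pi(W_1)|$ is at least the log of the largest coefficient of $\pi$, less a constant. On $\mathcal G$ the conditional mean of $e_{n+1}$ is at most $C|x_n|$ in norm. Shifting the argument by this mean gives
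$$E[\log|J_n|\mid\mathcal F_n]\ge\log^+|\nabla\pi_n(0)|-C-C\log(1+|x_n|).$$
Together with (A.5) and Step 1, this shows that $\nabla\pi_\nu(0)=O_P(1)$.

**Step 4: Responsiveness.** Work at date $\nu$ and choose $e=Ly_\nu/|Ly_\nu|$. If $u'X=0$ and $u$ has action block $v$, then Assumption 2.2 gives
$$u'G_eu=(v'Hv)|Ly_\nu|\ge c|u|^2|Ly_\nu|.$$
Any unit vector $u$ is within $|X'u|$ of such a vector, so $u'G_eu\ge c|Ly_\nu|-C|y_\nu||X'u|$. Let $\Sigma=S_{\nu+1}^{-1}/\operatorname{tr}S_{\nu+1}^{-1}$. Averaging over its eigenvectors,
$$\frac{|\nabla\pi_\nu(0)|}{\operatorname{tr}S_{\nu+1}^{-1}}\ge c|L(\gamma_\nu)y_\nu|-C|y_\nu|\,|\Sigma^{1/2}X(\gamma_\nu)|.$$

By Step 1, $L(\gamma_\nu)y_\nu=L(\gamma_{\nu-1})y_\nu+o_P(1)$, which is bounded away from zero in probability by (A.3). On $\{\operatorname{tr}S_{\nu+1}^{-1}\ge1\}$, (A.1) gives $\Sigma^{1/2}x_{\nu+1}\to0$. Since $x_{\nu+1}=X(\gamma_\nu)y_{\nu+1}+o_P(1)$, (A.3) gives $\Sigma^{1/2}X(\gamma_\nu)\to0$ on that event. Step 3 therefore implies $\operatorname{tr}S_{\nu+1}^{-1}=O_P(1)$. ∎

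### A.3. PROPOSITION 4.2 IN THE STATE SPACE MODEL

I begin with two estimates. First, for all $\gamma,\tilde\gamma\in\mathcal G$ and every orthogonal projection $P$, with $\bar P=I-P$,
$$|\gamma-\tilde\gamma|\le C\big(|\bar P(\gamma-\tilde\gamma)|+|PX(\gamma)|+|PX(\tilde\gamma)|\big).\tag{A.6}$$
If not, take a sequence along which the ratio of the bracket to the left side tends to zero, and pass to a convergent subsequence. By part 2 of Assumption 2.2, the two beliefs have a common limit. Their normalized difference tends to some $\Delta\ne0$ with $P\Delta=\Delta$, $\Delta'X=0$ and $P\,DX[\Delta]=0$. By part 1, $\Delta_a'H\Delta_aL=0$. Thus $\Delta_a=0$, and then $\Delta'X=0$ forces $\Delta=0$, a contradiction.

Second, $|\kappa_\nu|^2\le\|S_{\nu+1}^{-1}\|k_\nu=O_P(\varepsilon)$. Hence $x_{\nu+1}=X(\gamma_\nu)y_{\nu+1}+O_P(\sqrt\varepsilon)$. By (A.1), Lemma A.1 and (A.3),
$$|S_\nu^{-1/2}X(\gamma_\nu)|=O_P(\sqrt\varepsilon).\tag{A.7}$$

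**Step 1: Weak and strong directions.** Use window dates. The intervals $(K,K^{20})$ with $K=\varepsilon^{-20^{-i}}$, $i=1,\dots,d+1$, are disjoint. So one of them contains no eigenvalue of $S_0$. It suffices to fix $i$ and argue on the event that this interval contains none.

Let $P$ project on the eigenvectors of $S_0$ with eigenvalues at most $K$. Lemma A.1 and Proposition 4.1 give
$$\max|\delta_j|=O_P(1),\qquad \max|\bar P\delta_j|=O_P(K^{-10}),\qquad \sum|Px_j|^2=O_P(K),\qquad \sum|\kappa_j|^2=O_P(1).$$
If $P=0$, the second bound finishes the proof, so assume $P\neq0$. Write $d_j=\gamma_{j+1}-\gamma_j=\kappa_j(W_{j+1}-\mu_j)'$. Lenglart's inequality gives $\sum|d_j|^2=O_P(1)$, and the moment bounds give $\max|x_j|=O_P(K)$.

**Step 2: Most dates are quiet.** Call $j$ *quiet* if $\gamma_j\in\mathcal G$ and $|PX(\gamma_j)|\le K^{-4}$. By (A.7) and $K\le\varepsilon^{-1/20}$, dates $0$ and $T$ are quiet with probability tending to one. By (A.6),
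$$\max_{j\text{ quiet}}|\gamma_j-\gamma_0|=O_P(K^{-4}).\tag{A.8}$$

Take a unit vector $u$ in the range of $P$, with action block $v$. By (A.4), $1/|v|=O_P(1)$. Apply Lemma A.2 to $|v|^21\{\gamma_j\notin\mathcal G\}$ and $(u'x_j)^2$, conditioning just before $\zeta_j$ is drawn. It shows that the safeguard is used at $O_P(K)$ dates.

For $\gamma_j\in\mathcal G$,
$$|PX(\gamma_j)y_{j+1}|\le|Px_{j+1}|+C|y_{j+1}|\big(|d_j|+1\{\gamma_{j+1}\notin\mathcal G\}\big).$$
The squares of these terms sum to $O_P(K^3)$. By (A.3) and Lemma A.2, $\sum_{\gamma_j\in\mathcal G}|PX(\gamma_j)|^2=O_P(K^5)$. Thus $O_P(K^{13})$ dates are not quiet.

**Step 3: Beliefs move little between quiet dates.** The function $f(Y)=|Y|^{3/2}$ satisfies
$$f(Y+d)-f(Y)-\nabla f(Y)\cdot d\ge\frac{c|d|^2}{(|Y|+|Y+d|)^{1/2}}.$$
Sum this with $Y=\gamma_j-\gamma_0$ and $d=d_j$. The left side is $O_P(1)$. Indeed, $\sum\nabla f\cdot d_j$ is a martingale with $O_P(1)$ conditional variance, plus a drift of size at most $O_P(1)\sum|\kappa_j||\mu_j|=O_P(1)$.

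Let $\mathcal Q$ be the set of $j$ such that $j$ and $j+1$ are quiet. Then (A.8) gives $\sum_{\mathcal Q}|d_j|^2=O_P(K^{-2})$.

Put $\hat S_j=S_0^{-1/2}S_jS_0^{-1/2}$, $\hat x_j=S_0^{-1/2}x_j$ and $\hat\kappa_j=S_0^{1/2}\kappa_j$. Use superscripts 1 and 2 for the blocks given by $P$ and $\bar P$. Then $\sum|\hat x_j^2|^2=O_P(1)$ and $\max|\hat x_j^2|=O_P(K^{-9})$. Applying Cauchy-Schwarz on $\mathcal Q$ and on its complement,
$$\sum|d_j||\hat x_j^2|=O_P(K^{-1})+O_P(K^{13/2-9})=O_P(K^{-1}).$$
Since $|d_j|=|\kappa_j||e_{j+1}|$ and $e_{j+1}$ is conditionally Gaussian, Lemma A.2 gives $\sum|\kappa_j||\hat x_j^2|=O_P(K^{-1})$.

**Step 4: The two blocks stay orthogonal.** Let $\Xi_j=\hat S_j^{12}(\hat S_j^{22})^{-1}$, so $\Xi_0=0$. The recursion for $S_j$ and the identity $\hat x_j=\hat S_{j+1}\hat\kappa_j$ give
$$(\Xi_{j+1}-\Xi_j)\lambda\hat S_j^{22}=(\hat x_j^1-\Xi_{j+1}\hat x_j^2)(\hat x_j^2)'=(\hat S_{j+1}^{11}-\Xi_{j+1}\hat S_{j+1}^{21})\hat\kappa_j^1(\hat x_j^2)'.$$
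The matrices $\hat S_j$ and their inverses are uniformly $O_P(1)$, and $|\hat\kappa_j^1|\le K^{1/2}|\kappa_j|$. By Step 3, $\hat S_T^{12}=O_P(K^{-1/2})$.

**Step 5: The likelihood ratio.** Let $u=P\delta_0$, $r_j=u'x_j$, and $\xi_j=\operatorname{tr}u'S_j(\delta_j-u)$. Then $\xi_0=0$ and
$$\xi_{j+1}=\lambda\xi_j+r_j'W_{j+1}-|r_j|^2.$$
On the other hand,
$$\xi_T=\operatorname{tr}u'S_TP(\gamma_T-\gamma_0)+\operatorname{tr}u'S_T\bar P\delta_T.$$
Both $|S_0^{1/2}u|$ and $|S_0^{1/2}\delta_T|$ are $O_P(1)$. The first term is therefore $O_P(K^{1/2-4})$ by (A.8), and the second is $O_P(K^{-1/2})$ by Step 4. Lemma 4.1 gives $\sum\lambda^{T-1-j}|r_j|^2\to0$. Consequently
$$\frac{|u|^2}{\|S_T^{-1}\|}\le\operatorname{tr}u'S_Tu=\lambda^T\operatorname{tr}u'S_0u+o_P(1)\le\lambda^TQ_0+o_P(1).$$
As $\bar P\delta_0\to0$, the proposition follows. ∎

### A.4. THE OMITTED DYNAMICS MODEL

Let $m_n=S_{n,12}/S_{n,11}$ be the average action and let $D_n=a_n-m_n$. Put $\lambda_n=1-1/S_{n+1,11}$, so $1-\lambda_n$ is deterministic and of order $\varepsilon$. Then (4) gives
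$$m_{n+1}=m_n+(1-\lambda_n)D_n,\qquad V_{n+1}=\lambda V_n+\lambda_nD_n^2,\qquad \beta_{n+1}=\beta_n+\frac{\lambda_nD_ne_{n+1}}{V_{n+1}}.\tag{A.9}$$
Also $1-k_n=\lambda_n\lambda V_n/V_{n+1}$, and hence $\lambda_nD_n^2\le k_nV_{n+1}$.

**Step 1: The omitted term.** Write $z_{n+1}=\theta'x_n+b_n+W_{n+1}$, with $b_n=\sum_i\phi_i(a_{n-i}-a_n)$. Summation by parts gives
$$b_n^2\le C\sum_{i\ge0}\psi^i(a_{n-i}-a_{n-i-1})^2.\tag{A.10}$$
Define $\mathcal B_n=\lambda^n+\sum_{j=1}^{n-1}\lambda^{n-1-j}(a_j-a_{j-1})^2$. Then
$$(\delta_n-\delta_n^\circ)'S_n(\delta_n-\delta_n^\circ)\le\sum_{j<n}\lambda^{n-1-j}b_j^2\le C\mathcal B_n\le CV_n.\tag{A.11}$$
The first inequality says that fitted values have a smaller weighted sum of squares than the data. The last holds because $V_n$ dominates both $\lambda^nV_0$ and $\sum_{j<n}\lambda^{n-1-j}(a_j-m_n)^2$.

Let $\bar e_n=b_n-\delta_n'x_n$ be the conditional mean of $e_{n+1}$. From (A.11) and (A.1),
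$$a_n^2\le C(1+Q_n^\circ/V_n),\qquad |\bar e_n|\le C\sqrt{V_{n+1}}+|\mu_n|,\qquad \mu_n^2\le CQ_n^\circ V_{n+1}/V_n.\tag{A.12}$$

**Step 2: Information does not collapse.** Let $\ell_n=\log^+(1/V_n)$ and $\ell^*=\max_{n\le N}\ell_n$. By (A.9),
$$\frac{D_{n+1}}{\lambda_nD_n}=1+\frac{h(\beta_n+\lambda_nD_ne_{n+1}/V_{n+1})-h(\beta_n)}{\lambda_nD_n}.$$
As a function of $e_{n+1}$, the right side has slopes between $c/V_{n+1}$ and $C/V_{n+1}$. Its zero $e^*$ satisfies $|e^*|\ge cV_{n+1}$. Since $D_0\ne0$, almost surely no $D_n$ vanishes. The bound $E\log|W_1+x|\ge\log^+|x|-C$ gives
$$E[\log|D_{n+1}/D_n|\mid\mathcal F_n]\ge\log^+|e^*-\bar e_n|-\log V_{n+1}-C.$$
If $V_{n+1}>1$, then either $|\bar e_n|\le|e^*|/2$, or else $V_{n+1}\le C(1+|\mu_n|)$ by (A.12). In all cases the right side is at least
$$\ell_{n+1}-C-\log(1+|\mu_n|)\ge\ell_{n+1}-C-\chi_n-(1-k_n)\mu_n^2.$$
By (A.2), $E\sum_{n<N}(1-k_n)\mu_n^2\le CN$. Summing over $n$,
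$$\sum_{n\le N}E\ell_n\le CN+E\Lambda_N+E\log^+|D_N|.$$

Now (A.2) gives $Q_n^\circ\le Q_0+\sum_{j\le N}W_j^2$ for $n\le N$. With (A.12) and (5), this gives $E\max_{n\le N}\log^+|a_n|\le C(\varepsilon N+E\ell^*)$. The same bound then holds for $E\log^+|D_N|$ and, by (A.1), for $E\Lambda_N$.

On the other hand, $\ell_0=0$ and $\ell_{n+1}\le\ell_n+2\varepsilon$. So $\sum_{n\le N}\ell_n\ge(\ell^*)^2/(4\varepsilon)$. Combining these bounds gives $(E\ell^*)^2\le C\varepsilon(N+E\ell^*)$, whence $E\ell^*\le C\varepsilon N$. Therefore
$$E\Lambda_N\le C\varepsilon N,\qquad \sum_{n\le N}E\ell_n\le CN.$$
The same holds with $2N$ in place of $N$. Thus Lemma A.1 applies, and $1/V_\nu=O_P(1)$.

**Step 3: The standardized error is bounded.** Let $t_j=\varepsilon(\nu-j)$ and $\mathcal L=\varepsilon\sum_{j\le\nu}(1+t_j)^{-3/2}\ell_j$. By Step 2, $E\mathcal L\le C$. Since $\ell_{j-i}\ge\ell_j-2\varepsilon i$, we have $\ell_j^2\le4\mathcal L(1+t_j+\ell_j)^{3/2}$. Hence $\ell_j\le t_j/4+O_P(1)$, uniformly in $j\le\nu$.

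By (A.9) and (A.12),
$$(a_{j+1}-a_j)^2\le Ck_je_{j+1}^2/V_{j+1}\le Ck_je^{\ell_j}(1+Q_j^\circ)(1+W_{j+1}^2).$$
Using Lemma A.1 for $Q_j^\circ$,
$$\mathcal B_\nu\le1+O_P(1)\sum_{j<\nu}\lambda^{(\nu-j)/2}k_j(1+W_{j+1}^2)=O_P(1),$$
because the last sum has bounded mean. By (A.11), $Q_\nu=O_P(1)$. This completes Proposition 4.1.

**Step 4: A change of measure.** Use window dates. Let $\eta_j=(1,m_j)\delta_j$ be the error in the fitted value at the average action, and let $\hat W_{j+1}=W_{j+1}+b_j-\eta_j$. Write $\tilde\beta_j=\beta_j-\theta_1$. Then
$$e_{j+1}=\hat W_{j+1}-\tilde\beta_jD_j,\qquad \eta_{j+1}=\eta_j+(1-\lambda_j)\hat W_{j+1},\qquad \eta_j^2\le C\varepsilon Q_j.$$
Let $\hat{\mathbb P}$ agree with $\mathbb P$ on $\mathcal F_0$ and make the $\hat W_{j+1}$ i.i.d. standard normal. I claim that $\sum_{j<T}(b_j-\eta_j)^2$ is bounded in probability under both measures.

Under $\mathbb P$, this follows from (A.11), Lemma A.1, and Step 3 applied at date $T$.

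Under $\hat{\mathbb P}$, the process $\eta_j$ is a martingale with $\eta_0^2=O_P(\varepsilon)$ and increments of standard deviation $O(\varepsilon)$. So $\sum\eta_j^2$ is bounded in probability. For $b_j$, put $g_j=\lambda_jD_j/V_{j+1}$. Then
$$\tilde\beta_{j+1}=(1-g_jD_j)\tilde\beta_j+g_j\hat W_{j+1},\qquad 0\le g_jD_j\le1,\qquad g_j^2\le\frac1{\lambda V_j}-\frac1{V_{j+1}}.$$
Telescoping gives $\sum g_j^2\le C/V_0$. By Lenglart's inequality, $\max|\tilde\beta_j|$ is bounded in probability.

So is $\max|D_j|$. Indeed $|D_j|\le|D_0|+2\max_i|a_i-a_0|$, and $m_0$, like $a_0$, is $O_P(1)$: it is a discounted average of its initial value and past actions, and (A.12) and Step 3 bound the action $i$ periods earlier by $O_P(1)\lambda^{-i/4}$.

Therefore $\sum(\beta_{j+1}-\beta_j)^2$ is bounded in probability. By (A.10), so is $\sum b_j^2$, with the contribution of earlier dates controlled by Step 3. This proves the claim.

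The log likelihood ratio of $\mathbb P$ and $\hat{\mathbb P}$ is now bounded in probability under each of them. Hence a sequence of events has vanishing probability under one measure exactly when it does under the other.

**Step 5: The likelihood ratio.** Fix a constant $K$ and work on $\{V_0\le K\}$. Under $\mathbb P$, Lemma A.1 shows that $V_{T+1}$ and $\sum D_j^2$ are $O_P(1)$. Thus $m_T-m_0=O_P(\sqrt\varepsilon)$. Since $k_0$ and $k_T$ are $O_P(\varepsilon)$, both $D_0$ and $D_T$ tend to zero. It follows that $\beta_T-\beta_0\to0$.

Let $r_j=\tilde\beta_0D_j$ and $w_j=\lambda^{T-1-j}\lambda_j$. By (A.9),
$$\tilde\beta_0V_T(\beta_T-\beta_0)=\sum_{j<T}w_j(r_j\hat W_{j+1}-r_j^2).$$
The left side tends to zero under $\mathbb P$, and so also under $\hat{\mathbb P}$. By Lemma 4.1, $\sum w_jr_j^2\to0$ under $\hat{\mathbb P}$, and so also under $\mathbb P$. Therefore
$$\tilde\beta_0^2V_T=\lambda^T\tilde\beta_0^2V_0+\sum w_jr_j^2\le\lambda^TQ_0+o_P(1).$$
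On $\{V_0>K\}$ we have $\tilde\beta_0^2\le Q_0/K$. Letting $K\to\infty$ proves Proposition 4.2. ∎

### A.5. PROOF OF PROPOSITION 2.1

Let $M=A+B\gamma'$, and let $I_a$ be the $d\times m$ matrix that selects the action coordinates. Standard linear-quadratic theory gives a unique positive definite value matrix $\Pi$ and a unique optimal rule. They make $\sqrt\rho F$ stable and satisfy
$$\Pi=X'\Omega X+\rho F'\Pi F,\qquad I_a'(\Omega+\rho M'\Pi M)X=0.$$
They are smooth in $\gamma$ by the implicit function theorem. They are semialgebraic because polynomial conditions determine them uniquely.

Differentiate in a direction $\Delta$ with $\Delta'X=0$. In the first equation, the terms in $DM[\Delta]X$ vanish, and the terms in $DX[\Delta]$ vanish by the second equation. So $D\Pi[\Delta]=\rho F'D\Pi[\Delta]F$, which forces $D\Pi[\Delta]=0$. The second equation then gives $Dh[\Delta]=H\Delta_aL$, with
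$$H=[I_a'(\Omega+\rho M'\Pi M)I_a]^{-1},\qquad L=-\rho B'\Pi F.$$
Here $H$ is positive definite and $L$ has rank $q$. This is part 1 of Assumption 2.2.

For part 2, let $\Delta=\gamma-\tilde\gamma$ satisfy its hypothesis. Each of the two rules then has the same cost under both beliefs. So the two value matrices agree, and hence so do the rules and the closed-loop matrices. Subtracting the first order conditions gives $\Delta_aB'\Pi F=0$, so $\Delta_a=0$. With $\Delta'X=0$, this gives $\Delta=0$. ∎
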